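# The Price of Nesting in Ordered Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ordered, or Matryoshka, representation is a single embedding whose prefixes replace separately trained embeddings of smaller sizes. For the spectral contrastive loss this costs nothing, because the optimal embeddings are truncations of one singular value decomposition. We determine the worst-case cost for InfoNCE, the CLIP loss, the sigmoid loss and the ranking error. It is a factor of exactly **four** in dimension, and tolerating any constant factor in the excess loss does not lower it. More precisely, we characterize all dimension budgets that can be guaranteed, up to a shift of seven dimensions. It follows that joint nesting at powers of two attains the optimal factor, whereas linear post-processing of a fully trained model can require almost all of its coordinates to match a 15-dimensional model. Finally, among convex analytic pointwise contrastive losses, only the spectral loss can always be nested at no cost. The main lower bound applies the Borsuk–Ulam theorem adaptively along a tree of subspaces.

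## 1 Introduction

Embedding models are commonly trained so that their outputs can be truncated. Matryoshka representation learning (Kusupati et al., 2022) does this by adding up one loss over prefixes whose lengths are powers of two. The aim is for each prefix to be about as good as a model trained for that length alone.

Varıcı et al. (2025) give a spectral account of this practice. If an objective extracts the top eigenspaces of the contextual kernel and has orthogonal nested minimizers, then joint nesting recovers the ordered eigenfunctions, and every prefix is optimal. They also obtain the ordering after training, by a Rayleigh–Ritz step, and suggest that this might make Matryoshka training unnecessary. They close by asking what happens for other objectives and other measures of approximation.

This question covers the usual way of training retrieval embeddings, which uses InfoNCE or a sigmoid loss. For these losses there is no Eckart–Young theorem, and the best small embedding need not be part of a good large one. We ask how many dimensions are lost by insisting that it is.

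We answer this in the worst case over data distributions. Theorem 1 shows that a simple strategy is essentially optimal: train models of several sizes independently and concatenate them. On suitable data, nothing is gained by reusing earlier coordinates. The resulting overhead is exactly four (Theorem 2). For the full softmax loss, the loss gap below this factor does not vanish as the dimensions grow (Theorem 3).

We then compare the extraction methods. Joint nesting at powers of two achieves the factor four (Theorem 4), while Rayleigh–Ritz and all other linear post-processing methods achieve no finite factor (Theorem 5). Theorem 6 shows that nested minimizers characterize the spectral loss within a broad class. Earlier work is discussed in Appendix A.

## 2 Problem Setting

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\Phi_{\le d}$ for the first $d$ coordinates of $\Phi$, padded with zeros if necessary. For $d\le d'$ we identify $\mathbb R^d$ with the span of the first $d$ coordinate vectors of $\mathbb R^{d'}$.

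### 2.1 Contexts and Losses

A *context* is a joint distribution $P$ of an input $x\in\mathcal X$ and a query $a\in\mathcal A$, with positive marginals $P_X,P_A$. Both sets are finite, except in Theorem 3. The contextual kernel is $K=P/(P_XP_A)$. A *score* is a function $s:\mathcal X\times\mathcal A\to\mathbb R$. Its *excess* under a loss $\mathcal L$ is
$$\mathcal E(s)=\mathcal L(s)-\inf_{s'}\mathcal L(s').$$

We call the following losses **standard**.

- **InfoNCE** (van den Oord et al., 2018) with $B\in\{1,2,\dots,\infty\}$ negatives:
$$\mathcal L(s)=\mathbb E\Big[-s(x_0,a)+\log\frac1{B+1}\sum_{i=0}^B e^{s(x_i,a)}\Big].\tag{1}$$
Here $(x_0,a)\sim P$, and $x_1,\dots,x_B\sim P_X$ independently. For $B=\infty$, the average is an expectation over $P_X$. We include the version with $x$ and $a$ exchanged, and the sum of both versions, which is the CLIP loss (Radford et al., 2021).
- **The sigmoid loss** (Zhai et al., 2023): $\mathbb E_P\log(1+e^{-s})+\lambda\,\mathbb E_{P_X\otimes P_A}\log(1+e^{s})$, with $\lambda>0$.
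- **The ranking error**: the probability that $s(x,a)\le s(x',a)$, where $(x,a)\sim P$ and $x'$ is uniform among the inputs with $P(x'\mid a)=0$. A query with no such input contributes zero.

### 2.2 Nested Representations

Let $\Phi$ and $\Psi$ be arbitrary vector-valued encoders on $\mathcal X$ and $\mathcal A$. A *readout* turns a prefix of length $d$ into a score. We consider three.

| Readout | Score | Refitted for each $d$ |
|---|---|---|
| linear head | $\langle\Phi_{\le d}(x),\psi(a)\rangle$ | $\psi:\mathcal A\to\mathbb R^d$ |
| inner product | $\tau\langle\Phi_{\le d}(x),\Psi_{\le d}(a)\rangle$ | $\tau>0$ |
| cosine | $\tau\cos(\Phi_{\le d}(x),\Psi_{\le d}(a))$ | $\tau>0$ |

Fix a readout. Let $\mathcal E_d(\Phi,\Psi)$ be the infimum of the excess over the refitted parameters, with value $\infty$ if a cosine is undefined. The benchmark for a separately trained model is
$$\mathcal E_k^*=\inf_{\Phi,\Psi}\mathcal E_k(\Phi,\Psi),$$
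which is nonincreasing in $k$.

**Definition 1 (Price of Nesting).** The *price of nesting* is the infimum of all $\rho>0$ with the following property. For every context, every $n$ and every $\eta>0$, there is one pair $(\Phi,\Psi)$ such that, for each $k\in[n]$, some $d\le\rho k$ satisfies $\mathcal E_d(\Phi,\Psi)\le\mathcal E_k^*+\eta$.

> **Objective.** Determine the price of nesting for the standard losses, and which methods attain it.

Our lower bounds hold for a larger class of scores. A **width-$d$ score of $\Phi$** is any function
$$s(x,a)=g(x)\,\langle\Phi_{\le d}(x),\psi(a)\rangle,\qquad g>0,\quad\psi:\mathcal A\to\mathbb R^d.$$
Every readout of a prefix of length at most $d$ has this form.

## 3 The Price of Nesting

Throughout this section, the readout is any of the three above.

### 3.1 Achievable Budgets

A *budget* is a nondecreasing sequence of positive integers $(d_1,\dots,d_n)$. It allows $d_k$ coordinates for competing with the best $k$-dimensional model. The next definition comes from online bidding (Chrobak et al., 2008).

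**Definition 2 (Coverable Budget).** A budget is *coverable* if there are integers $0=j_0<j_1<\dots<j_r=n$ such that
$$j_1+\dots+j_i\le d_{j_{i-1}+1}\qquad\text{for all }i\in[r].$$

These are the budgets met by concatenating independent models of sizes $j_1,\dots,j_r$.

**Theorem 1** (Proof in Appendix B.3). *Fix a standard loss and $n\ge1$.*

*(a) If $(d_k)$ is coverable, then for every context and $\eta>0$ there is a pair $(\Phi,\Psi)$ such that, for each $k\in[n]$, some $d\le d_k$ satisfies $\mathcal E_d(\Phi,\Psi)\le\mathcal E_k^*+\eta$.*

*(b) For every $C\ge1$ there are a context with $\mathcal E^*_{n+7}=0$ and a number $\delta>0$ for which the following holds. Let $(d_k)$ be a budget. Suppose that one encoder $\Phi$ has, for each $k\in[n]$, a width-$d_k$ score $s_k$ with*
$$\mathcal E(s_k)\le C\,\mathcal E^*_{k+7}+\delta.$$
*Then $(d_k)$ is coverable.*

*Proof Sketch.* An input consists of a leaf of a tree of topics and a feature vector. A query asks for a topic and a direction, and the available directions shrink as topics become narrower. A small model serves all narrow topics by choosing coordinates separately within each of them. Given a nested encoder, we descend the tree. At each node, the Borsuk–Ulam theorem gives a mixture of similar queries whose embedding avoids the late coordinates, modulo the embeddings already selected. We then pass to a subtopic orthogonal to one of these queries. The selected embeddings are linearly independent, and counting their dimensions produces the integers $j_i$.

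### 3.2 The Factor Four

**Theorem 2** (Proof in Appendix B.4). *The price of nesting of every standard loss is $4$. Moreover, for all $0<\rho<4$ and $b,C\ge1$, there are a context, an integer $n$ and $\delta>0$ such that every pair $(\Phi,\Psi)$ has some $k\in[n]$ with*
$$\mathcal E_d(\Phi,\Psi)>C\,\mathcal E_k^*+\delta\qquad\text{for all }d\le\rho k+b.$$

In this construction, $\delta$ shrinks as the dimensions grow. For the full softmax loss, a second construction removes that dependence. Its input space is the product of a finite set and a Euclidean space.

**Theorem 3** (Proof in Appendix B.5). *Consider the loss (1) with $B=\infty$. For all $0<\rho<4$ and $C\ge1$, there are $\delta>0$ and $N$ with the following property. For every sufficiently large $m$, there is a context on which every pair $(\Phi,\Psi)$ has some $k$ between $m$ and $(N+1)m$ with*
$$\mathcal E_d(\Phi,\Psi)>C\,\mathcal E_k^*+\delta\qquad\text{for all }d\le\rho k.$$

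## 4 Consequences for Extraction Methods

### 4.1 Joint Nesting

Up to an additive constant, joint nesting at powers of two minimizes $\sum_{i=1}^M\omega_i\,\mathcal E_{2^i}(\Phi,\Psi)$, where $\omega_i>0$.

**Theorem 4.** *Fix a standard loss and a readout, and let $(\Phi,\Psi)$ minimize this objective to within $\eta$. Given $k\le2^{M-1}$, let $i$ be the least index with $2^{i-1}\ge k$. Then $2^i<4k$ and*
$$\mathcal E_{2^i}(\Phi,\Psi)\le\frac{\omega_i+\dots+\omega_M}{\omega_i}\,\mathcal E_k^*+\frac\eta{\omega_i}.$$

*Proof.* Form a competitor by keeping the first $2^{i-1}$ coordinates and appending blocks of sizes $2^{i-1},\dots,2^{M-1}$, using Lemma 1 of Appendix B. The terms with index below $i$ do not change. Hence
$$\sum_{j\ge i}\omega_j\mathcal E_{2^j}(\Phi,\Psi)\le\sum_{j\ge i}\omega_j\mathcal E^*_{2^{j-1}}+\eta\le\mathcal E_k^*\sum_{j\ge i}\omega_j+\eta.$$
All terms on the left are nonnegative. ∎

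With $\omega_i=2^{-i}$, the factor multiplying $\mathcal E_k^*$ is below $2$. By Theorem 2, no method guarantees a constant factor in the excess with a dimension overhead below four. In this sense the customary doubling schedule is optimal.

### 4.2 Rayleigh–Ritz and Other Post-processing

The Rayleigh–Ritz method applies a linear map to a trained encoder and truncates the result. The next theorem covers every linear map, even if the outputs are renormalized and all query embeddings are retrained.

**Theorem 5.** *Fix a standard loss, a readout, $D\ge16$ and $C\ge1$. There are a context with $\mathcal E_D^*=0$ and $\delta>0$ for which the following holds. Let $\Phi:\mathcal X\to\mathbb R^D$ have a width-$D$ score of excess at most $\delta$. Then for every linear map $\Lambda:\mathbb R^D\to\mathbb R^d$ with $d\le D-8$, every width-$d$ score of $\Lambda\Phi$ has excess greater than $C\mathcal E_{15}^*+\delta$.*

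*Proof.* Use Theorem 1(b) with $n=D-7$, and suppose that some score violates the claim. After a change of basis in $\mathbb R^D$, it is a width-$d$ score of $\Phi$. Therefore the budget $d_1=\dots=d_8=d$, $d_9=\dots=d_n=D$ is coverable. Since $j_r=n$ and $j_1+\dots+j_r\le n+7$, we have $j_{r-1}\le7$. Thus $n\le d_{j_{r-1}+1}=d$, a contradiction. ∎

### 4.3 Losses with Free Nesting

Say that nesting is *free* if, for every context, $n$ and $\eta>0$, some pair satisfies $\mathcal E_k(\Phi,\Psi)\le\mathcal E_k^*+\eta$ for all $k\in[n]$. This holds whenever the loss has nested minimizers on every context.

**Definition 3 (Regular Pointwise Loss).** A loss $\mathbb E_Pf(s)+\mathbb E_{P_X\otimes P_A}h(s)$ is *regular* if:

1. $f$ and $h$ are convex and real analytic on $\mathbb R$, and $f'<0$;
2. for each $K>0$, the function $Kf+h$ has a minimizer $\theta(K)$ at which its second derivative is positive.

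Examples are the sigmoid loss and the spectral contrastive loss (HaoChen et al., 2021), for which $f(t)=-2t$ and $h(t)=t^2$.

**Theorem 6** (Proof in Appendix C). *Use the linear-head or inner-product readout. A regular pointwise loss has free nesting if and only if $f$ is affine and $h$ is quadratic. In that case its excess is a multiple of the squared Hilbert–Schmidt distance from $s$ to an affine function of $K$.*

## 5 Conclusion and Future Work

Ordering a representation is free for the spectral loss and costs a factor of four in dimension for the standard losses. Joint nesting attains this factor, and linear post-processing attains none.

These are worst-case statements about population losses and two unrestricted encoders. The hard contexts are large, and the additive gaps $\delta$ are small. We do not claim that natural data incur the full factor. It would be useful to find conditions on a context that make its price close to one, and to treat a single encoder trained on positive pairs.

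---

# Appendix

## A Additional Discussion on Related Work

**Nested representations.** Ordered spectral solutions are known for nested dropout (Rippel et al., 2014) and nested low-rank objectives (Ryu et al., 2024; Xu and Zheng, 2024). Varıcı et al. (2025) extend this to general eigenspace extractors with orthogonal nested minimizers. Talukder et al. (2026) treat linear autoencoders and the Fisher criterion, and list contrastive objectives as a future direction. In all of these settings the optimal solutions are themselves nested.

Weighted low-rank approximations are known not to be nested in general (Srebro and Jaakkola, 2003). We know of no earlier sharp bound on the dimension overhead for contrastive losses. The analogous question for bit rates is successive refinement (Equitz and Cover, 1991).

**Incremental optimization.** The closest result is due to Chrobak et al. (2008). They prove that nested solutions to the $k$-median problem need exactly four times as many facilities. We take from them the reduction from online bidding, the use of rapidly decreasing costs, and the folklore doubling strategy. Lemma 2 adapts a proof that they credit to Azar.

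Their lower bound forces a solution to contain one of several disjoint sets of facilities. An encoder can use arbitrary real features, mix them and renormalize them. Lemmas 3 and 4 show that this freedom does not help.

**Embedding dimension.** Weller et al. (2025) and Bangachev et al. (2026) study the dimension needed by a single retrieval model. Hatami et al. (2023) use the Borsuk–Ulam theorem to bound the sign-rank of a single matrix. Our argument constrains all prefixes of an embedding simultaneously.

## B Proofs for the Price of Nesting

### B.1 Three General Lemmas

**Lemma 1.** *Let $(\Phi,\Psi)$ have $d\ge0$ coordinates, and let $\eta>0$. For a standard loss, one can append $k$ coordinates so that $\mathcal E_{d+k}\le\mathcal E_k^*+\eta$.*

*Proof.* Take a $k$-dimensional pair $(\Phi',\Psi')$ with a readout $s$ of excess below $\mathcal E_k^*+\eta$. Append $(R\Phi',R\Psi')$. A linear head can reproduce $s$ exactly. For the inner product, divide the temperature by $R^2$, and for the cosine, keep it unchanged. In both cases the new score tends to $s$ as $R\to\infty$. All standard losses are upper semicontinuous, so a large $R$ suffices. ∎

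**Lemma 2.** *For each $0<\rho<4$ there is $c_\rho$ with the following property. If $b\ge1$ and a coverable budget satisfies $d_k\le\rho k+b$ for all $k\in[n]$, then $n\le c_\rho b$.*

*Proof.* Put $J_i=j_1+\dots+j_i$, so that $J_i\le\rho j_{i-1}+5b$. Fix $\rho'\in(\rho,4)$. Let $i_0$ be the first index with $j_{i_0}\ge5b/(\rho'-\rho)$. If there is none, we are done.

We have $J_{i_0}=O_\rho(b)$, and $J_i\le\rho'j_{i-1}$ for $i>i_0$. For these $i$, the ratios $q_i=J_i/J_{i-1}$ satisfy $1<q_i\le\rho'$ and
$$q_{i+1}\le\rho'(1-1/q_i)\le(\rho'/4)\,q_i.$$
Hence $r-i_0=O_\rho(1)$, and $n\le J_r=O_\rho(b)$. ∎

Fix a budget and vectors $y_n,\dots,y_1\in\mathbb R^{d_n}$. Put $Y_k=\operatorname{span}(y_{k+1},\dots,y_n)$, with $Y_n=\{0\}$. Call $y_k$ **early** if, for every $i\le k$,
$$y_k\in\mathbb R^{d_i}+Y_k\qquad\text{or}\qquad\dim(\mathbb R^{d_k}+Y_k)-\dim(\mathbb R^{d_i}+Y_k)\ge k.\tag{2}$$

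Given $Y_k$, being early imposes **at most $k-1$ homogeneous linear conditions** on a vector $y_k\in\mathbb R^{d_k}$. To see this, take the least $i$ for which the second alternative fails, and require $y_k\in\mathbb R^{d_i}+Y_k$.

**Lemma 3.** *If all $y_k$ are early and they span a space of dimension $n-\nu$, then $(d_k+\nu)_{k\in[n]}$ is coverable.*

*Proof.* For $0\le k\le n$, set
$$D_i^k=\dim(\mathbb R^{d_i}+Y_k)-(n-k)+\nu.$$
This is nondecreasing in $i$. Also $D_i^0\ge0$, $D_i^n=d_i+\nu$, and
$$D_i^k=D_i^{k-1}+\mathbf 1\{y_k\in\mathbb R^{d_i}+Y_k\}.$$
We show by induction that $(D_1^k,\dots,D_k^k)$ is coverable. For $k=1$, condition (2) gives $D_1^1\ge1$.

Suppose that $j_1<\dots<j_r=k-1$ cover the budget at stage $k-1$. Their inequalities remain valid with $D^k$ in place of $D^{k-1}$. Put $i=j_{r-1}+1$ and $J=j_1+\dots+j_r$, so that $J\le D_i^{k-1}$.

- If $y_k\in\mathbb R^{d_i}+Y_k$, then $D_i^k\ge J+1$. Replace $j_r$ by $k$.
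- Otherwise (2) gives $D_k^k\ge D_i^k+k\ge J+k$. Append $j_{r+1}=k$.

Either way we obtain a cover at stage $k$. ∎

### B.2 The Hard Contexts

Put $\varepsilon=1/(4\sqrt n)$. We build a tree with its root at level $n$ and its leaves at level $1$. A node $v$ at level $k$ carries:

- a subspace $F_v\subseteq\mathbb R^{n+1}$ of dimension $k+1$;
- a finite set $W_v=-W_v$ of unit vectors in $F_v$, such that every unit vector of $F_v$ is at distance less than $\varepsilon$ from $W_v$.

If $k\ge2$, then $v$ has one child for each $w\in W_v$, carrying the subspace $F_v\cap w^\perp$.

A *branch* is a sequence $w_n,\dots,w_1$ with $w_k\in W_{v_k}$, where $v_n$ is the root and $v_{k-1}$ is the child of $v_k$ indexed by $w_k$. Its vectors are orthonormal. Let $Z$ be the set of all sums $\sum_k\sigma_kw_k$, over all branches and all $\sigma\in\{\pm1\}^n$. Then $Z=-Z$, and every $z\in Z$ has norm $\sqrt n$.

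The inputs are the pairs $x=(\ell,z)$, with $\ell$ a leaf and $z\in Z$. Such an input is *under* $v$ if $\ell$ is $v$ or a descendant of $v$. The queries are the pairs $a=(v,w)$ with $w\in W_v$. The level of $a$ is that of $v$, and we write $\bar a=(v,-w)$.

A score $s$ **resolves level $k$** if each query $a=(v,w)$ at that level has a number $\gamma(a)$ such that
$$\big(s(x,a)-s(x,\bar a)-\gamma(a)\big)\,\langle w,z\rangle>0\tag{3}$$
for all $x=(\ell,z)$ under $v$ with $|\langle w,z\rangle|\ge1/2$. We may take $\gamma(\bar a)=-\gamma(a)$.

We use the Borsuk–Ulam theorem in the following form (Matoušek, 2003): every continuous odd map from the sphere $S^k$ to $\mathbb R^k$ has a zero.

**Lemma 4.** *Suppose that, for each $k\in[n]$, some width-$d_k$ score of $\Phi$ resolves level $k$. Then $(d_k)$ is coverable.*

*Proof.* Write these scores as $g_k(x)\langle\Phi_{\le d_k}(x),\psi_k(a)\rangle$. We choose $y_k$ and $w_k$ for $k=n,\dots,1$, starting at the root.

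At the current node $v=v_k$, put $\chi_w(u)=\max(0,\varepsilon-\|u-w\|)$. For unit vectors $u\in F_v$, define
$$y(u)=\sum_{w\in W_v}\chi_w(u)\big(\psi_k(v,w)-\psi_k(v,-w)\big),\qquad\Gamma(u)=\sum_{w\in W_v}\chi_w(u)\,\gamma(v,w).$$
Both maps are continuous and odd on a $k$-dimensional sphere, and $y(u)\in\mathbb R^{d_k}$. Requiring that $\Gamma(u)=0$ and that $y(u)$ be early amounts to at most $k$ continuous odd equations. By Borsuk–Ulam, they have a solution $u_k$. Set $y_k=y(u_k)$, and choose $w_k\in W_v$ with $\|w_k-u_k\|<\varepsilon$. If $k\ge2$, move to the child indexed by $w_k$.

Now fix $\sigma\in\{\pm1\}^n$. Let $z=\sum_k\sigma_kw_k$ and $x=(v_1,z)$. At stage $k$, every $w$ with $\chi_w(u_k)>0$ is within $2\varepsilon$ of $w_k$, so
$$\sigma_k\langle w,z\rangle\ge1-2\varepsilon\sqrt n=\tfrac12.$$
For each such $w$, the first factor in (3) therefore has sign $\sigma_k$. Sum these factors with the weights $\chi_w(u_k)$, which are not all zero. Since $\Gamma(u_k)=0$ and $g_k(x)>0$, we get
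$$\sigma_k\langle\Phi_{\le d_n}(x),y_k\rangle>0\qquad\text{for all }k.$$

Suppose that $\sum_kc_ky_k=0$. Choose $\sigma$ with $\sigma_kc_k=|c_k|$ and take the inner product with $\Phi_{\le d_n}(x)$. This gives $c=0$. So the $y_k$ are independent, and Lemma 3 applies with $\nu=0$. ∎

Separately trained models can be much smaller.

**Lemma 5.** *Fix $k\in[n]$ and real functions $\alpha$ on $\mathcal X$ and $\beta$ on $\mathcal A$. Each readout realizes, in $k+7$ dimensions, scores $s_R$ that vanish on queries of level above $k$ and have the following limit. For every $a=(v,w)$ of level at most $k$, as $R\to\infty$,*
$$s_R(x,a)\to\begin{cases}\langle w,z\rangle+\alpha(x)+\beta(a)&\text{if $x=(\ell,z)$ is under $v$,}\\-\infty&\text{otherwise.}\end{cases}$$

*Proof.* For a node $v$ of level at most $k$, let the columns of $Q_v$ be a fixed orthonormal basis of the subspace at its level-$k$ ancestor. Nodes with the same such ancestor use the same basis. Embed $x$ as $Q_\ell^\top z$ and $a$ as $Q_v^\top w$. This uses $k+1$ coordinates, and the inner product is $\langle w,z\rangle$ whenever $x$ is under $v$.

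Next we suppress the other inputs. Label all nodes by distinct positive integers. For $v$ at level $j$, let $t_v=\sum_{i\ge j}c_i(v)R^{2i}$, where $c_i(v)$ is the label of its level-$i$ ancestor. If $\ell$ is under $v$, then $|t_\ell-t_v|=O(R^{2j-2})$. Otherwise $|t_\ell-t_v|\ge R^{2j}/2$ for large $R$. Hence
$$-R^{2-4j}(t_\ell-t_v)^2\tag{4}$$
tends to $0$ in the first case and to $-\infty$ in the second.

Adding (4) and $\alpha(x)+\beta(a)$ takes four more input coordinates, namely $1,t_\ell,t_\ell^2,\alpha(x)$. Embed the queries of level above $k$ as zero. Finally, add one coordinate used only by inputs and one used only by queries, so that all vectors have the same positive norm. The score is then also a multiple of the cosine. ∎

It remains to specify $P$. Given weights $1=p_1\ge\dots\ge p_n>p_{n+1}=0$, let $P_A(a)$ be proportional to $p_k$ when $a$ has level $k$. For $a=(v,w)$, let $P(\cdot\mid a)$ be supported on the inputs under $v$, with
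$$P(x\mid a)\propto\begin{cases}\mathbf 1\{\langle w,z\rangle>0\}&\text{for the ranking error,}\\e^{\langle w,z\rangle}&\text{for the other losses.}\end{cases}$$
These distributions are well defined, because every query extends to a branch. The queries at the root ensure that $P_X>0$.

**Lemma 6.** *There are $c_0,C_0>0$, depending only on the tree and the loss, such that for every $k\in[n]$:*

*(a) $\mathcal E^*_{k+7}\le C_0\,p_{k+1}$;*

*(b) every score with excess below $c_0p_k^2$ resolves level $k$.*

*Proof.* All constants below are independent of the weights. Each query at level $k$ has probability $\Omega(p_k)$. The queries above level $k$ have total probability $\pi=O(p_{k+1})$.

*Ranking error.* For large $R$, Lemma 5 with $\alpha=\beta=0$ ranks every query of level at most $k$ correctly. This proves (a).

One misordered pair at level $k$ costs $\Omega(p_k)$. If there is none, each query $a$ at that level has a threshold $t(a)$ that strictly separates the scores of its relevant inputs from the rest. Then (3) holds with $\gamma(a)=t(a)-t(\bar a)$.

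*Other losses, part (a).* The queries at level $1$ bound $P_X$ from below. For $x$ under $v$,
$$\log K(x,a)=\langle w,z\rangle+\alpha(x)+\beta(a),$$
where $\alpha$ and $\beta$ are bounded. Since $Z=-Z$, we have $\beta(\bar a)=\beta(a)$. For other $x$, $\log K(x,a)=-\infty$.

The infimum of the loss is its value at $s^*=\log K$, or at $s^*=\log(K/\lambda)$ for the sigmoid loss. Lemma 5 gives a limiting score $s$ that equals $s^*$ up to level $k$ and is zero above it. The losses of the approximating scores converge to $\mathcal L(s)$.

For finite $B$ and for the sigmoid loss, the integrands at $s$ and $s^*$ are bounded. They agree unless a sampled query has level above $k$, so $\mathcal E(s)=O(\pi)$. For $B=\infty$, in either direction, the excess is $\mathbb E_P[s^*-s]=O(\pi)$ plus an expected log-normalizer. The normalizer is at most $1+\pi$, which proves (a). For the CLIP loss, the two excesses add.

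*Other losses, part (b).* For (1), we first show that
$$\mathcal E(s)\ge c_B\,\mathbb E\;\mathrm{kl}\left(\frac{K(x,a)}{K(x,a)+K(x',a)}\,\middle\|\,\frac{e^{s(x,a)}}{e^{s(x,a)}+e^{s(x',a)}}\right).\tag{5}$$
Here $(x,a)\sim P$, $x'\sim P_X$, and $\mathrm{kl}$ is binary relative entropy.

For finite $B$, put the positive sample in a uniformly random position. The excess is the expected relative entropy between the posterior of this position, which is proportional to $K(x_i,a)$, and the softmax of $s$. Condition on the position being one of the first two. The chain rule gives (5) with $c_B=2/(B+1)$.

For $B=\infty$, the excess is
$$\mathcal E(s)=\mathbb E_a\,\mathrm{KL}\big(P(\cdot\mid a)\,\|\,q_a\big),\qquad q_a\propto e^{s(\cdot,a)}P_X.\tag{6}$$
Pair a sample from either distribution with a sample from $P_X$, in a uniformly random order that is also recorded. This leaves the relative entropy unchanged. Keeping only the term for the order given the pair yields (5) with $c_B=1$.

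Now let $a=(v,w)$ have level $k$, and let $x,x'$ be under $v$. Their term in (5) has weight $\Omega(p_k)$, and its true log-odds are bounded. So if $c_0$ is small, $s(x,a)-s(x',a)$ is within $1/4$ of $\log K(x,a)-\log K(x',a)$. Fix $x'$ and apply this to both $a$ and $\bar a$. For a suitable $\gamma(a)$, we obtain
$$\big|s(x,a)-s(x,\bar a)-\gamma(a)-2\langle w,z\rangle\big|<1\qquad\text{for all $x$ under $v$,}\tag{7}$$
which implies (3).

For InfoNCE in the other direction, use the term of the analogue of (5) with anchor $x$ and candidates $a,\bar a$. Its weight is $\Omega(p_k^2)$ and its log-odds are $2\langle w,z\rangle$. This gives (7) with $\gamma=0$. The CLIP loss follows from either direction.

For the sigmoid loss, the excess is a sum of nonnegative terms, one for each pair $(x,a)$. At level $k$ they have weight $\Omega(p_k)$. Strict convexity gives $|s-s^*|<1/4$ for $x$ under $v$, and again (7) holds with $\gamma=0$. ∎

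### B.3 Proof of Theorem 1

(a) Use Lemma 1 to append blocks of sizes $j_1,\dots,j_r$ in turn. If $j_{i-1}<k\le j_i$, the prefix ending with block $i$ has length at most $d_{j_{i-1}+1}\le d_k$. Its excess is at most $\mathcal E_{j_i}^*+\eta\le\mathcal E_k^*+\eta$.

(b) Choose the weights successively so that $CC_0p_{k+1}\le c_0p_k^2/3$, and put $\delta=c_0p_n^2/3$. Lemma 6(a) gives $\mathcal E_{n+7}^*=0$ and $\mathcal E(s_k)<c_0p_k^2$. By Lemma 6(b), $s_k$ resolves level $k$. Lemma 4 completes the proof. ∎

### B.4 Proof of Theorem 2

The budget $d_k=4k$ is covered by $1,2,4,\dots$, with the last term reduced to $n$. By Theorem 1(a), the price is at most $4$.

For the lower bound, apply Theorem 1(b) with a number of levels $n'>c_\rho(b+28)$, and put $n=n'+7$. If some pair violated the claim, the budget $d_k=\lfloor\rho(k+7)+b\rfloor$, $k\in[n']$, would be coverable. This contradicts Lemma 2. ∎

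### B.5 Proof of Theorem 3

We remove $m$ dimensions at each step of the tree and descend at random. Fix an integer $N>30c_\rho$, and let $n=Nm$. Constants in this proof do not depend on $m$.

**The tree.** A node $v$ at level $j\in[N]$ carries a subspace $F_v\subseteq\mathbb R^n$ of dimension $jm$, with an orthonormal basis $(e_{v,i})_{i\le jm}$. Put $\vartheta=\exp(-16N(\log N+3))$. For $j\ge2$, give $v$ finitely many children $c$, with $F_c\subset F_v$, such that the following holds.

> **(G)** For every $m$-dimensional $U\subseteq F_v$, the orthogonal projection $U\to F_v\cap F_c^\perp$ has, on average over $c$, at most $m/(16N)$ singular values below $\vartheta$.

To construct the children, first let $F_v\cap F_c^\perp$ be spanned by a standard Gaussian $jm\times m$ matrix $G$. The product of the singular values $\varsigma_i$ is $|\det G_U|/\sqrt{\det G^\top G}$, where $G_U$ is a standard Gaussian $m\times m$ matrix. The variable $(\det G_U)^2$ is a product of variables $\chi^2_1,\dots,\chi_m^2$, and $\mathbb E\log\chi_i^2\ge\log i-2$. By Hadamard's and Jensen's inequalities, $\mathbb E\log\det G^\top G\le m\log(jm)$. Therefore
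$$\mathbb E\sum_i-\log\varsigma_i\le\tfrac12m(\log N+3).$$
The function $\sum_i-\log\max(\varsigma_i,\vartheta)$ is continuous on the compact set of pairs $(U,F_c)$. Hence some finite multiset of subspaces $F_c$ makes its average at most $m(\log N+3)$ for all $U$. This gives (G).

**The context.** Let $\mu$ be the law of $x=(\ell,z)$, where $\ell$ is reached by a uniform random descent and $z\sim\mathcal N(0,I_n)$ independently. Take weights $1=p_1\ge\dots\ge p_N>p_{N+1}=0$.

To draw a query $a=(v,i)$, choose level $j$ with probability proportional to $p_j$, descend at random to that level, and choose $i\le jm$ uniformly. Given $a$, continue the descent to $\ell$ and draw $z\sim\mathcal N(e_a,I_n)$. The function $\alpha=-\log(dP_X/d\mu)$ satisfies $|\alpha(x)|\le\|z\|+1/2$. In (6), we have $q_a\propto\exp(s(\cdot,a)-\alpha)\,\mu$.

Apply the construction of Lemma 5 at level $j$, which now takes $jm+6$ coordinates. For queries above level $j$, use the score (4) plus $\alpha$. In the limit, queries up to level $j$ have relative entropy zero, and the others have relative entropy $1/2$. Thus
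$$\mathcal E^*_{jm+6}\le Np_{j+1}.$$
To equalize norms for the cosine readout, first set the input features to zero outside a large ball in $z$. By dominated convergence, this changes the loss by arbitrarily little.

Let $\zeta\in(0,1)$ be a constant chosen below. Put $p_{j+1}=\zeta p_j/(2CN^2)$ for $j<N$, and $\delta=\zeta p_N/(3N)$.

Suppose that the theorem fails for some pair, and let $d_j=\lfloor\rho(jm+6)\rfloor$. Then for each $j$ there is a width-$d_j$ score $s_j=g_j\langle\Phi_{\le d_j},\psi_j\rangle$ with excess at most $\zeta p_j/N$. Its average relative entropy on level $j$ is at most $\zeta$.

**Most scores are accurate.** Fix $\eta\in(0,1)$, to be chosen depending only on $N$. For $x$ under $v$ and $a=(v,i)$ at level $j$, the log-density of $q_a$ with respect to $P(\cdot\mid a)$ is
$$s_j(x,a)-\alpha(x)-\langle e_a,z\rangle-c_a\tag{8}$$
for a constant $c_a$. Let $v_j$ be the level-$j$ ancestor of $\ell$. Call $(j,i)$ *bad for $x$* if (8) exceeds $\eta$ in absolute value at $a=(v_j,i)$.

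Under $P(\cdot\mid a)$, this event has probability at most $2\,\mathrm{TV}(P(\cdot\mid a),q_a)/(1-\exp(-\eta))$. By Cauchy–Schwarz, an event of probability $t$ under $P(\cdot\mid a)$ has probability at most $\sqrt{3t}$ under $\mu$ conditioned on being under $v$.

By Pinsker's, Jensen's and Markov's inequalities, we can therefore choose $\zeta=\zeta(N,\eta)$ so that, with $\mu$-probability at least $0.99$, at most $m/4$ pairs are bad. A set of leaves of probability at least $0.98$ then satisfies
$$\Pr_z\{\text{at most $m/4$ pairs are bad for }(\ell,z)\}\ge\tfrac12.\tag{9}$$

**Choosing early vectors.** Use the budget $\tilde d_k=d_{\lceil k/m\rceil}$, $k\in[n]$, and descend the tree at random. At $v_j$, let $T_j:F_{v_j}\to\mathbb R^{d_j}$ be the linear map with $T_je_{v_j,i}=\psi_j(v_j,i)$.

For $k=jm,\dots,(j-1)m+1$, choose a unit vector $u_k\in F_{v_j}$, orthogonal to those already chosen at this node, such that $y_k=T_ju_k$ is early. This is possible because at most $k-1$ conditions are imposed on a space of dimension $k$. Let $U_j$ be the span of these $m$ vectors $u_k$. It is determined before the next child is drawn.

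For $j\ge2$, let $U_j'\subseteq U_j$ be spanned by the right singular vectors in (G) whose singular values are at least $\vartheta$. Put $U_1'=U_1$. By (G), with probability at least $3/4$ the total codimension of the $U_j'$ in the $U_j$ is at most $m/4$. Fix a leaf that satisfies both this and (9).

There is $\kappa=\kappa(N)>0$ such that
$$\Big\|\sum_j\xi_j\Big\|\ge\kappa\sum_j\|\xi_j\|\qquad\text{for all }\xi_j\in U_j'.\tag{10}$$
Indeed, let $S_j=\xi_1+\dots+\xi_j$. For $j\ge2$, projecting onto $F_{v_{j-1}}^\perp$ gives $\|\xi_j\|\le\|S_j\|/\vartheta$, and hence $\|S_{j-1}\|\le(1+1/\vartheta)\|S_j\|$.

**The early vectors are almost independent.** Let
$$\mathcal N=\Big\{(\xi_j)\in\bigoplus_jU_j:\sum_jT_j\xi_j=0\Big\}.$$
The $y_k$ span a space of dimension $n-\dim\mathcal N$. We claim that $\dim\mathcal N<m$. Suppose otherwise.

Fix a set $I$ of at most $m/4$ pairs $(j,i)$. Restrict $\mathcal N$ by requiring that:

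- $\xi_j\in U_j'$ for every $j$;
- $\xi_j\perp e_{v_j,i}$ for $(j,i)\in I$;
- $\xi_j$ is orthogonal to $\sum_ie_{v_j,i}$ and to $\sum_ic_{(v_j,i)}e_{v_j,i}$ for every $j$.

For $m\ge8N$, at least $m/4$ dimensions remain.

Any quadratic form on a Euclidean space is a multiple of the squared norm on some subspace of at least half the dimension. To find it, pair the eigenvectors on opposite sides of a median eigenvalue. In each pair take a unit combination attaining that value, and keep the unpaired median eigenvector if there is one.

Apply this successively to the $N$ forms $\|\xi_j\|^2$. We obtain a subspace of dimension $m'\ge2^{-N-2}m$, parametrized as $\xi_j=\lambda_jV_j\xi$ with $\xi\in\mathbb R^{m'}$. Here the $\lambda_j\ge0$ are not all zero, and $V_j:\mathbb R^{m'}\to U_j'$ is an isometry when $\lambda_j>0$. Omit the other indices.

Suppose that the bad set of $x=(\ell,z)$ is $I$. By (8), there are vectors $r_j$ with $\|r_j\|\le\eta\sqrt n$ such that, throughout this subspace,
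$$g_j(x)\,\langle\Phi_{\le d_N}(x),T_j\xi_j\rangle=\langle\xi_j,z+r_j\rangle.$$
Divide by $g_j(x)$ and sum over $j$. This gives $\sum_j(\lambda_j/g_j(x))V_j^\top(z+r_j)=0$. Consequently,
$$\Big\|\sum_jt_jV_j^\top z\Big\|\le\eta\sqrt n$$
for some probability vector $t$. If $\|z\|\le2\sqrt n$, the same holds with $3\eta$ in place of $\eta$ for some $t$ in a fixed $\ell_1$-net of the simplex, of size at most $(3/\eta)^N$.

For each fixed $t$, all singular values of $\sum_jt_jV_j$ are at least $\kappa$, by (10). Bounding the Gaussian density by its maximum, the event for this $t$ has probability at most
$$\big(3\eta\kappa^{-1}\sqrt{3n/m'}\big)^{m'}\le(C_N\eta)^{m'}.$$
There are at most $2^{N^2m}$ sets $I$, and $\Pr\{\|z\|>2\sqrt n\}\le1/4$. When $C_N\eta<1$, the probability in (9) is therefore at most
$$\tfrac14+2^{N^2m}\,(3/\eta)^N\,(C_N\eta)^{2^{-N-2}m}.$$
For small $\eta=\eta(N)$ and all large $m$, this is below $1/2$. This contradiction proves the claim.

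By Lemma 3, $(\tilde d_k+m)$ is coverable. Since $\tilde d_k+m\le\rho k+30m$, Lemma 2 gives $Nm\le30c_\rho m$. This contradicts the choice of $N$. ∎

## C Proof of Theorem 6

If $f$ is affine and $h$ is quadratic, then $\theta$ is affine, and $\mathcal E(s)$ is a positive multiple of $\|s-\theta(K)\|^2$ in $L^2(P_X\otimes P_A)$. By the Eckart–Young theorem, the truncations of a singular value decomposition of $\theta(K)$ are optimal at every rank. So nesting is free.

For the converse, assume that nesting is free. By the implicit function theorem, $\theta$ is analytic and $\theta'>0$. We regard scores as matrices with rows indexed by inputs. Expectations below use the product of the marginals.

**Lemma 7.** *Let $K^0>0$ be a contextual kernel with $S=\theta(K^0)\ne0$. Let $H\ne0$ have mean zero in each variable. Suppose that the entrywise product $G=Hf'(S)$ satisfies*
$$\mathbb E_x[G(x,a)S(x,a')]=0,\qquad\mathbb E_a[G(x,a)S(x',a)]=0$$
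*for all values of the free indices. Then, for small $\epsilon>0$, every linear relation among the rows of $M=\theta(K^0+\epsilon H)$ also holds among the rows of $S$.*

*Proof.* For small $\epsilon$, $K^0+\epsilon H$ is a positive contextual kernel with the same marginals. Its loss $\mathcal L_\epsilon$ is convex with unique minimizer $M$, and is therefore coercive. Moreover,
$$\mathcal L_\epsilon(s)-\mathcal L_\epsilon(S)=\mathcal L_0(s)-\mathcal L_0(S)+\epsilon\,\mathbb E\big[H\,(f(s)-f(S))\big].$$
In a fixed small ball around $S$, the first difference on the right is at least $c\|s-S\|^2$.

Let $r=\operatorname{rank}S$. If $s$ lies in this ball and has rank at most $r$, then $s-S$ is within $O(\|s-S\|^2)$ of the tangent space $\{US+SV\}$. The matrix $G$ is orthogonal to that space, so the last term is $O(\epsilon\|s-S\|^2)$.

For small $\epsilon$, we also have $\mathcal L_\epsilon>\mathcal L_\epsilon(S)$ on the whole boundary of the ball, and hence outside it by convexity. Thus $S$ is the unique minimizer of rank at most $r$. Since $M\ne S$, the rank $r'$ of $M$ exceeds $r$.

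Free nesting at lengths $r$ and $r'$, together with coercivity, gives scores $S_t\to S$ and $M_t\to M$ whose columns lie in a common space of dimension at most $r'$ for each $t$. In the limit, $\operatorname{rank}[S\;M]\le r'$. So the columns of $S$ lie in the column space of $M$, which is the claim. ∎

Fix $0<K_2<1<K_1<2$, and put $\tau_i=K_i-1$. Take queries $a=(i,\sigma)\in\{1,2\}\times\{\pm1\}$, where $\sigma$ is uniform and independent of $i$. Choose the law of $i$ so that $\mathbb E\tau_i=0$. To *split* a row means to replace its input by identical copies of equal probability.

**Step 1: $\theta$ is affine.** Let $K^0$ have the two equally likely rows $1\pm\tau_i$. Split the row $1+\tau_i$ into five copies, and on them let
$$H=0,\qquad H=\pm\sigma\mathbf 1_{i=1},\qquad H=\pm\sigma\mathbf 1_{i=2}.$$
Let $H=0$ on the remaining row. Both $H$ and $G$ are odd in $\sigma$ and sum to zero over the copies, while $S$ does not depend on $\sigma$. So Lemma 7 applies.

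For $j=1,2$, add the two rows of $M$ perturbed at $i=j$, and subtract twice the unperturbed copy. The result is
$$\big(\theta(K_j+\epsilon)+\theta(K_j-\epsilon)-2\theta(K_j)\big)\,\mathbf 1_{i=j}.$$
Suppose that $\theta''(K_1)\theta''(K_2)\ne0$. Then for small $\epsilon$, the unperturbed copy $\theta(1+\tau_i)$ is a linear combination of these two second differences. In $S$ both second differences vanish, while that copy does not, because $\theta$ is injective. This contradicts Lemma 7.

Since $K_1$ and $K_2$ were arbitrary, $\theta''$ vanishes on an interval. By analyticity, $\theta$ is affine.

**Step 2: $f$ is affine.** Put $\varphi(K)=f'(\theta(K))<0$. Let $K^0$ have the five equally likely rows
$$1,\qquad1\pm\tau_i,\qquad1\pm\sigma\tau_i.$$
Split each of the rows $1$ and $1+\tau_i$ into two copies, with $H=\pm\sigma/\varphi(K^0)$. Let $H=0$ elsewhere. Then $G=\pm\sigma$ on these copies. By Step 1, every row of $S$ is a combination of $1$, $\tau_i$ and $\sigma\tau_i$, so it is orthogonal to $\sigma$. Again Lemma 7 applies.

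In $M$, the differences within the two pairs of copies are nonzero multiples of $\sigma$ and $\sigma/\varphi(K_i)$. If $\varphi(K_1)\ne\varphi(K_2)$, they span all functions that are odd in $\sigma$. In particular, they span the difference of the last two rows, which is a nonzero multiple of $\sigma\tau_i$. In $S$ the first two differences vanish and the last does not. This contradicts Lemma 7.

Hence $\varphi(K_1)=\varphi(K_2)$ for all admissible pairs, so $f'$ is constant on an interval. By analyticity, $f$ is affine. Finally, the identity $h'(\theta(K))=-Kf'(\theta(K))$ shows that $h'$ is affine on an interval. So $h$ is quadratic. ∎
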